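# Exact overfitting limits for contrastive learning with shallow networks and Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

Contrastive learning is known to satisfy a uniform law of large numbers for neural networks and mixtures of fixed size with compact parameter spaces. We determine how far such models can grow. The data and reference densities are continuous and positive on the unit ball of $\mathbb R^m$, with $m\ge2$ fixed, and the model has $K\sim\tau n/\log n$ units. For one-hidden-layer ReLU networks with polynomially bounded weights and mean square output at most a diverging $n^{o(1)}$ cap, the minimal training risk converges to $(J^*-(m-1)\tau/3)_+$, where $J^*$ is the Bayes risk. For Gaussian mixtures with unrestricted means and covariances, and such a cap on the total mass, it converges to $(J^*-(m-1)\tau)_+$. We also find the exact limits of the Rademacher complexities. In both models, every approximate empirical risk minimiser is consistent if $\tau=0$, and none is if $0<\tau<\infty$.

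**KEYWORDS**

Consistency, contrastive learning, memorisation, metric entropy, Rademacher complexity

## 1 | INTRODUCTION

Throughout, $\mathcal X$ is the closed unit ball of $\mathbb R^m$, with $m\ge2$ fixed, and $p$ and $q$ are continuous, strictly positive densities on it. Contrastive learning recovers $p$ by classifying its draws against draws from the known reference $q$ (Gutmann and Hyvärinen, 2012). We observe independent pairs $(X_i,Y_i)$, $i\le n$, where $X_i$ has the law $\mu$ with density $r=(p+q)/2$, and $Y_i\in\{0,1\}$ has conditional mean $\eta(X_i)$, with $\eta=p/(p+q)$. A discriminator $d:\mathcal X\to[0,1]$ has empirical risk

$$J_n(d)=\frac1n\sum_{i=1}^nL(Y_i,d(X_i)),\qquad L(y,d)=-y\log d-(1-y)\log(1-d).$$

The true risk is minimised by $\eta$, with value $J^*=\int H(\eta)\,d\mu$. Here $H$ is the binary entropy in nats. We write $\mathrm{kl}$ for the binary relative entropy and $\sigma$ for the logistic function.

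Christensen (n.d.) used Rademacher complexity to prove uniform convergence of $J_n$ for neural networks and for the non-normalised mixtures of Matsuda and Hyvärinen (2019). His models have fixed size and compact parameter spaces, and he asks for bounds that dispense with compactness. We let both the size and the parameter range grow, and compute exactly how much the models then overfit.

Fix $A\ge1$ and sequences $K=K_n\to\infty$ and $\Lambda_n\to\infty$ with

$$\frac{K\log n}{n}\to\tau\in[0,\infty),\qquad \Lambda_n=n^{o(1)}.$$

We study two classes.

- The class $\mathcal N_n$ consists of the discriminators $\sigma(a)$, where $a(x)=c_0+\sum_{k=1}^Kc_k(w_k^\top x+b_k)_+$, all scalar parameters lie in $[-n^A,n^A]$, and $\int_{\mathcal X}a^2\le\Lambda_n$.
- The class $\mathcal G_n$ consists of the discriminators $g/(g+q)$, where $g$ is a sum of at most $K$ positive multiples of Gaussian densities and $\int_{\mathcal X}g\le\Lambda_n$. The means and covariance matrices are arbitrary.

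Let $\Omega_1,\dots,\Omega_n$ be independent random signs, and put $\mathrm{Rad}(\mathcal D\circ X)=\mathbb E_\Omega\sup_{d\in\mathcal D}n^{-1}\sum_i\Omega_id(X_i)$. For $\rho\ge0$, let $\kappa(\rho)\in[0,1/2]$ solve $H(\kappa)=(\log2-\rho)_+$.

**Theorem 1** *Let either $\mathcal D_n=\mathcal N_n$ and $\rho=(m-1)\tau/3$, or $\mathcal D_n=\mathcal G_n$ and $\rho=(m-1)\tau$. Then*

$$\inf_{d\in\mathcal D_n}J_n(d)\xrightarrow{P}(J^*-\rho)_+,\qquad \mathbb E\,\mathrm{Rad}(\mathcal D_n\circ X)\to\tfrac12-\kappa(\rho).$$

**Theorem 2** *For either class, let $\hat d_n\in\mathcal D_n$ satisfy $J_n(\hat d_n)\le\inf_{\mathcal D_n}J_n+o_P(1)$. If $\tau=0$, then $\int|\hat d_n-\eta|\,d\mu\xrightarrow{P}0$. If $\tau>0$, there is a constant $c>0$, not depending on the choice of $\hat d_n$, such that $\mathbb P(\int|\hat d_n-\eta|\,d\mu\ge c)\to1$.*

Thus, until the training risk reaches zero, a Gaussian component stores $(m-1)\log n$ nats of label noise, and a ReLU neuron stores one third of that. These rates do not depend on $p$ or $q$. For fair random labels, the training risk of $\mathcal N_n$ first vanishes in the limit at width $3n/((m-1)\log_2n)$. For $\tau>0$ uniform convergence fails, and no rule for choosing among approximate minimisers restores consistency.

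**Remark** The caps $n^A$ and $\Lambda_n$ serve only to bound overfitting from above. Any larger class, including the unconstrained one, has minimal training risk at most $(J^*-\rho)_++o_P(1)$. We do not determine the exact limit without the caps.

The case $\tau=0$ of Theorem 2 is of a classical kind: Faragó and Lugosi (1993) proved consistency of shallow network classifiers when $K\to\infty$ and $K\log n/n\to0$. On the side of lower bounds, Fukumizu (2003) showed that a fixed network with two redundant units can have a log-likelihood ratio of order at least $\log n$; see also Hagiwara (2002). Theorem 1 concerns order $n/\log n$ redundant units and identifies the constant.

Baum (1988) memorised labels using thin slabs, and Bubeck et al. (2020) showed that $4\lceil n/m\rceil$ ReLU neurons fit arbitrary real labels on points in general position. Deep networks can be much smaller (Vardi et al., 2021). Logarithmic gains over the parameter count are known for the VC dimension (Maass, 1994; Bartlett et al., 2019), where the inputs are chosen for the purpose. We know of no earlier exact constant for either of our models with random inputs in fixed dimension.

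Our construction follows the soft covering principle of Wyner (1975). It adds units one at a time, as in sparse regression codes (Venkataramanan et al., 2019), and its martingale of label probabilities resembles stochastic localisation (Eldan, 2013). The matching bound for networks uses the near orthogonality of oscillating ridge functions, familiar from ridgelets (Candès, 1999). Counting unordered hyperplanes would suggest $(m-1)\log n$ nats per neuron. The factor $1/3$ arises because a hyperplane's fine position matters only when two others are close to it.

Section 2 develops the two general tools. Sections 3 and 4 apply them to networks and mixtures, and Section 5 lists what remains open.

## 2 | ENTROPY BOUNDS AND PLANTED LABELS

We write "whp" for "with probability tending to one". Constants may depend on every fixed quantity unless we say otherwise, but never on $n$.

We first bound overfitting by metric entropy. Consider the following conditions on classes $\mathcal D_n$ of discriminators.

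- **(E1)** There is a $C$ such that, for each $\gamma>0$ and all large $n$, the class $\mathcal D_n$ is covered by $e^{Cn}$ brackets $[l,u]$ with $0\le l\le u\le1$ and $\int(u-l)\,d\mu\le\gamma$.
- **(E2)** For each $\gamma>0$, the class $\mathcal D_n$ has a $\gamma$-net in $L^1(\mu)$ consisting of at most $e^{(\rho+o(1))n}$ discriminators.

**Lemma 3** *Assume (E1) and (E2).*

*(a) $\inf_{\mathcal D_n}J_n\ge J^*-\rho-o_P(1)$.*

*(b) $\limsup\mathbb E\,\mathrm{Rad}(\mathcal D_n\circ X)\le\frac12-\kappa(\rho)$.*

*(c) For each $\varepsilon>0$ there is a $\gamma>0$ such that whp every $d\in\mathcal D_n$ with $\int|d-\eta|\,d\mu\le\gamma$ has $J_n(d)\ge J^*-\varepsilon$.*

*(d) If $\rho=0$, $\hat d_n\in\mathcal D_n$ and $J_n(\hat d_n)\le J^*+o_P(1)$, then $\int|\hat d_n-\eta|\,d\mu\xrightarrow{P}0$.*

**Proof** Let $\mu_n$ be the empirical law of the $X_i$, and fix $\zeta>0$. We claim that the following holds for small enough $\gamma$. For any deterministic family of at most $e^{(\rho+1)n}$ discriminators $f$, whp

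$$\int|d-f|\,d\mu\le\gamma\ \Longrightarrow\ \int|d-f|\,d\mu_n\le\zeta^2\qquad\text{for all these } f\text{ and all }d\in\mathcal D_n.\tag{1}$$

Indeed, if $d\in[l,u]$, then $|d-f|\le\max(|u-f|,|l-f|)$. This function takes values in $[0,1]$ and has mean at most $2\gamma$. By Chernoff's bound, its empirical mean exceeds $\zeta^2$ with probability at most $(2e\gamma/\zeta^2)^{\zeta^2n}$. For small $\gamma$, a union bound over brackets and $f$ proves (1).

Define $J_n^\zeta$ using the loss $-y\log(d+\zeta)-(1-y)\log(1-d+\zeta)$. This loss is bounded, is $\zeta^{-1}$-Lipschitz in $d$, and is at most $L$.

For fixed $f$, we have $\mathbb E\exp\{n(J_n(\eta)-J_n^\zeta(f))\}=(1+2\zeta)^n$. Hence whp $J_n^\zeta(f)\ge J_n(\eta)-\rho-3\zeta$ throughout the net in (E2). Together with (1), this proves (a). Taking $f=\eta$ in (1) proves (c), since $\eta$ is bounded away from $0$ and $1$.

Part (b) is trivial if $\rho\ge\log2$. Otherwise take $0<\kappa<\kappa(\rho)$. Chernoff's bound gives

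$$\mathbb P\Big(n^{-1}\sum_i\Omega_i\big(f(X_i)-\tfrac12\big)>\tfrac12-\kappa\Big)\le e^{-n(\log2-H(\kappa))}.$$

A union bound over the net, followed by (1), gives (b).

If $\rho=0$, Hoeffding's inequality on the net and (1) show that $J_n^\zeta$ converges to its expectation uniformly on $\mathcal D_n$. With $\tilde d=(\hat d_n+\zeta)/(1+2\zeta)$, it follows that $\int\mathrm{kl}(\eta\|\tilde d)\,d\mu\le\log(1+2\zeta)+o_P(1)$. Pinsker's inequality and $\zeta\downarrow0$ give (d). ∎

We now turn to the construction. We draw a random discriminator, let it generate labels, and show that these labels can be coupled closely with the real ones.

**Definition** For a unit vector $e$, let $x^\perp$ be the projection of $x$ on $e^\perp$. Let $y$ be uniform on the ball of radius $2$ in $e^\perp$, and let $z$ be independent and uniform on $[-1,1]$. A *profile* is a bounded measurable $\psi\ge0$, vanishing when its second argument is outside $[-1,1]$, such that $\psi(|x^\perp-y|,z)$ has the same law $\nu'$ for all $x\in\mathcal X$, and $w_\psi=\nu'(0,\infty)>0$. Its *jump law* $\nu$ is $\nu'$ conditioned on $(0,\infty)$. A *unit* of thickness $\theta$ is a function

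$$u(x)=\psi\big(|x^\perp-y|,\ (e^\top x-s)/\theta\big),\qquad |s|\le2.$$

We write $W_t$ for the sum of a Poisson$(t)$ number of independent draws from $\nu$.

**Proposition 4** *Fix a profile, $t>0$, $\kappa\in(0,1/2)$, a continuous $b:\mathcal X\to\mathbb R$ and a measurable $\Gamma:[0,\infty)\to\mathbb R$. Put*

$$F(x,v)=\kappa+(1-2\kappa)\sigma(b(x)+\Gamma(v)),\qquad\eta_0(x)=\mathbb EF(x,W_t),$$

$$I=\int\{H(\eta_0(x))-\mathbb EH(F(x,W_t))\}\,d\mu(x).$$

*For any $I'>I$ and large $n$, the data can be coupled with labels $Y_i'$ and a random sum of units $U$, independent of $X=(X_1,\dots,X_n)$, so that the following hold.*

*(a) Whp there are at most $I'n/((m-1)\log n)$ units. Their thicknesses are of order $\log n/n$, and the expected total thickness tends to $2t/w_\psi$.*

*(b) Uniformly in $x\in\mathcal X$, the variable $U(x)$ tends to $W_t$ in total variation and has bounded moments of every order.*

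*(c) Given $X$ and $U$, the $Y_i'$ are independent Bernoulli variables with means $F(X_i,U(X_i))$, and*

$$\limsup\frac1n\sum_i\mathbb P(Y_i\ne Y_i')\le\int|\eta-\eta_0|\,d\mu.$$

*The same holds for fair labels independent of $X$, with $1/2$ in place of $\eta$.*

**Proof** *Step 1: an ideal walk.* Fix small $\varepsilon,\delta\in(0,1)$ and a large constant $D$. Put

$$h=(m-1-\varepsilon)\frac{\log n}n,\qquad w=\frac{2h}D,\qquad t'=\frac t{w_\psi},\qquad N=\lceil t'/w\rceil.$$

Let $V_0=0,V_1,\dots,V_N$ be a random walk whose increments have law $\nu'$ with probability $w$ and are otherwise zero. Then $V_N\to W_t$ in total variation. Define

$$F_j(x,v)=\mathbb EF(x,v+V_N-V_j),\qquad i_j(x,v)=\mathbb E\,\mathrm{kl}\big(F_j(x,V_{j-1}+v)\,\|\,F_j(x,V_{j-1})\big).$$

The $i_j$ are bounded by $\log(1/\kappa)$ and equicontinuous in $x$, uniformly in $v,j,n$.

The sequence $M_j=F_j(x,V_j)$ is a martingale, and $M_j^\circ=F_j(x,V_{j-1})$ is within $w$ of $M_{j-1}$. Therefore

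$$w\int i_j(x,v)\,d\nu'(v)=\mathbb E\,\mathrm{kl}(M_j\|M_j^\circ)=\mathbb EH(M_{j-1})-\mathbb EH(M_j)+O(h^2).$$

Summing over $j$ gives

$$w\sum_j\iint i_j\,d\nu'\,d\mu=I+o(1).\tag{2}$$

*Step 2: the units.* We choose thicknesses so that no unit carries more than about $nh$ nats. Set

$$\lambda_j(e,s,y)=\int_{-1}^1\int_{\mathcal X\cap\{e^\top x=s\}}i_j\big(x,\psi(|x^\perp-y|,z)\big)\,r(x)\,dx\,dz.$$

These functions are bounded independently of $D$, and equicontinuous in $s$ because $m\ge2$. Smoothing in $s$ gives functions $f_j$, uniformly Lipschitz in $s$, with $\lambda_j+\delta\le f_j\le\lambda_j+2\delta$. We take $D$ large enough that $4\sup f_j\le D$.

Independently for each $j\le N$, draw $e$ and $y$ uniformly. Then draw $s\in[-2,2]$ from the sub-probability density $f_j(e,s,y)/D$, and let $u_j$ be the unit of thickness $\theta=h/f_j(e,s,y)$. With the remaining probability, set $u_j=0$. Let $S_j=\{x\in\mathcal X:|e^\top x-s|\le\theta\}$, or $S_j=\emptyset$ in the latter case. Write $U_j=u_1+\dots+u_j$ and $U=U_N$.

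By (2), the expected number of units is at most $(I+4\delta t'+o(1))/h$. This number is a sum of independent indicators, and the expected total thickness is $4hN/D$. So (a) holds when $\varepsilon$ and $\delta$ are small.

Fix $x,e,y$. On the interval $|s-e^\top x|\le h/\delta$, the map $s\mapsto z=(e^\top x-s)f_j/h$ has derivative $-(f_j+O(h))/h$ almost everywhere. Thus $z$ has density $h/D+O(h^2)$ on $[-1,1]$. Consequently, $u_j(x)$ is within $O(h^2)$ of an ideal increment in total variation, and $U_j(x)$ is within $O(h)$ of $V_j$. Each $u_j(x)$ is bounded, and nonzero with probability $O(h)$, so (b) follows.

*Step 3: overlaps.* Fix a slab $S_j$, let $S'$ be an independent copy of any of the slabs, and put $v=\mu(S_j\cap S')$. If $\alpha\le\pi/2$ is the angle between their hyperplanes, then $v\le C\min(h,h^2/\sin\alpha)$. Hence $v>\xi$ forces the normals, suitably oriented, to be within $Ch^2/\xi$. Since the slabs meet in $\mathcal X$, it forces the same for the offsets. It follows that

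$$\mathbb P(v>\xi)\le C(h^2/\xi)^m,\qquad \mathbb Ev^2\le Ch^4\log n.\tag{3}$$

*Step 4: one unit is hard to detect.* Put $\pi_j(x)=F_j(x,U_j(x))$ and $\pi_j^\circ(x)=F_j(x,U_{j-1}(x))$. Let $\mathrm{Ber}(\pi)$ be the product law on $\{0,1\}^n$ with means $\pi(X_i)$. Let $d_W$ be the Wasserstein distance for the Hamming metric.

Fix $j$, and write $u=u_j$, $P_u=\mathrm{Ber}(\pi_j)$ and $P^\circ=\mathrm{Ber}(\pi_j^\circ)$. Let $\mathbb E_u$ average over $u$ alone. We show that, uniformly in $j$,

$$\mathbb E\,d_W\big(\mathbb E_uP_u,\mathrm{Ber}(\pi_{j-1})\big)=O(\sqrt{\log n}).\tag{4}$$

The likelihood ratio $Z_u=dP_u/dP^\circ$ depends only on the labels in $\mathcal I=\{i:X_i\in S_j\}$. Draw the labels from $P_u$. Given the units, $\log Z_u$ is a sum of $n$ independent terms, with total variance $O(\log n)$ and total mean

$$\Xi=n\int\mathrm{kl}(\pi_j\|\pi_j^\circ)\,d\mu.$$

By Step 2, $\mathbb E[\Xi\mid u]=n\theta(\lambda_j+o(1))\le(1+o(1))nh$ when $u$ is present, and $\Xi=0$ otherwise. Resampling an earlier unit changes the integrand only where its old or new slab meets $S_j$. The Efron–Stein inequality and (3) therefore give $\mathrm{Var}(\Xi\mid u)\le Cn^2Nh^4\log n=o(1)$.

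Put $M=n^{m-1-\varepsilon/2}$. Chebyshev's inequality gives $\mathbb P(Z_u>M)=O(1/\log n)$. Since $\mathbb E|\mathcal I|^2=O(\log^2n)$, the quantity $\Delta=\mathbb E_u[|\mathcal I|P_u(Z_u>M)]$ satisfies $\mathbb E\Delta=O(\sqrt{\log n})$.

Modify $P_u$ by resampling the labels in $\mathcal I$ from $P^\circ$ whenever $Z_u>M$. The modified law has a density $\tilde Z_u\le M+1$ with respect to $P^\circ$, again depending only on those labels. Let $\tilde P$ have density $\tilde Z=\mathbb E_u\tilde Z_u$. Let $P'$, with density $Z'$, be the product of the marginals of $\tilde P$.

We have $d_W(\mathbb E_uP_u,\tilde P)\le\Delta$, and the marginal means of $\mathbb E_uP_u$ are $\pi_{j-1}(X_i)+O(h^2)$. Hence $d_W(P',\mathrm{Ber}(\pi_{j-1}))\le\Delta+O(nh^2)$. To prove (4), it now suffices to show that $\mathbb E\,d_W(\tilde P,P')=o(1)$.

A function that is $1$-Lipschitz for the Hamming metric has variance at most $n$ under $P^\circ$. By Kantorovich duality,

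$$d_W(\tilde P,P')\le\sqrt n\,\|\tilde Z-Z'\|_{L^2(P^\circ)}.\tag{5}$$

Expand both densities in the orthonormal basis of products of standardised labels. Their terms of degree $0$ and $1$ agree. The means of $P'$ and $P^\circ$ differ by $O(h)$, so the higher terms of $Z'$ have squared norm $O(n^2h^4)$.

The squared norm of the higher terms of $\tilde Z$ is the average, over independent copies $u,u'$, of the inner product of the higher terms of $\tilde Z_u$ and $\tilde Z_{u'}$. Put $k=|\mathcal I\cap\mathcal I'|$. This inner product is zero if $k\le1$. Otherwise it is at most $\min(M+1,\kappa^{-k})$. Indeed, we may first project both densities on the $k$ shared labels, and each projection is a probability density with that upper bound.

Given $u,u'$, the variable $k$ is binomial with parameters $n$ and $v$. If $v\le1/n$, then $\mathbb E[\kappa^{-k}1_{k\ge2}]\le C(nv)^2$. By (3), the expected squared norm is therefore at most

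$$Cn^2h^4\log n+CM(nh^2)^m=o(1/n).$$

With (5), this proves (4).

*Step 5: the coupling.* Convexity of $d_W$, the triangle inequality and (4) show that

$$\mathbb E\,d_W\big(\mathbb E[\mathrm{Ber}(\pi_N)\mid X],\mathrm{Ber}(\pi_0)\big)=O(N\sqrt{\log n})=o(n).$$

Moreover, $\pi_N(x)=F(x,U(x))$ and $\pi_0\to\eta_0$ uniformly. Given $X$, couple $Y$ optimally with $Y'\sim\mathbb E[\mathrm{Ber}(\pi_N)\mid X]$. Then draw the units from their conditional law given $(X,Y')$. This gives (c). ∎

The next lemma tunes the construction. Its hypothesis says that $\Gamma(W_{t_0})$ is spread out.

**Lemma 5** *Let $0<\varepsilon<\min(\rho,J^*)$. Suppose that a jump law $\nu$, a time $t_0$ and a measurable function $0\le\Gamma(v)\le v$ satisfy*

$$\sup_{c\in\mathbb R}\mathbb EH\big(\sigma(c+\Gamma(W_{t_0}))\big)\le\varepsilon.\tag{6}$$

*Then there are $t\in(0,t_0]$, a continuous $b$ and $I'<\rho$ such that, for every profile with jump law $\nu$, Proposition 4 supplies a sum $U$ for which $a^\circ=b+\Gamma(U)$ satisfies*

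$$\limsup\mathbb EJ_n(\sigma(a^\circ))\le(J^*-\rho)_++2\varepsilon.\tag{7}$$

*For each $\kappa\in(\kappa(\rho),1/2)$, the same statement holds with (7) replaced by*

$$\liminf\mathbb E\,n^{-1}\sum_i\Omega_i\sigma(a^\circ(X_i))\ge\tfrac12-\kappa-2\varepsilon.\tag{8}$$

**Proof** Define $b_t(x)$ by $\mathbb E\sigma(b_t(x)+\Gamma(W_t))=\eta(x)$. This function is continuous in $(t,x)$. Hence

$$\mathcal J(t)=\int\mathbb EH\big(\sigma(b_t+\Gamma(W_t))\big)\,d\mu$$

is continuous, with $\mathcal J(0)=J^*$ and $\mathcal J(t_0)\le\varepsilon$. Choose $t$ with $\mathcal J(t)=(J^*-\rho)_++\varepsilon$, and put $b=b_t$.

In Proposition 4 we then have $|\eta_0-\eta|\le\kappa$. As $\kappa\downarrow0$, the information $I$ tends to $J^*-\mathcal J(t)\le\rho-\varepsilon$. So we may take $I'=\rho-\varepsilon/2$ for small $\kappa$.

Changing a label changes the loss by $|a^\circ|$. The expected loss against $Y_i'$ is thus at most $\mathbb E[H(\sigma(a^\circ))+\kappa|a^\circ|]$, evaluated at $X_i$. By Proposition 4(b,c) and the Cauchy–Schwarz inequality, the left side of (7) is at most $\mathcal J(t)+C\sqrt\kappa$, with $C$ independent of $\kappa$. Taking $\kappa$ small proves (7).

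For (8), use the fair labels $(1+\Omega_i)/2$ and $t=t_0$. Choose a constant $b$ so that $S=\sigma(b+\Gamma(W_{t_0}))$ has mean $1/2$. Then $\eta_0=1/2$ and $I\le\log2-H(\kappa)<\rho$. The left side of (8) equals

$$(1-2\kappa)\,\mathbb E[(2S-1)S]=(1-2\kappa)\big(\tfrac12-2\,\mathbb E[S(1-S)]\big).$$

Now use $S(1-S)\le H(S)$ and (6). ∎

## 3 | NEURAL NETWORKS

We begin with the entropy bound, which is where the constant $1/3$ is shown to be optimal.

**Proposition 6** *The classes $\mathcal N_n$ satisfy (E1), and (E2) with $\rho=(m-1)\tau/3$.*

**Proof** A parameter grid of polynomially small mesh gives $e^{O(K\log n)}$ brackets of uniform width $1/n$. This proves (E1).

For (E2), absorb into an affine term all neurons whose hyperplanes miss $\mathcal X$. On $\mathcal X$ we can then write

$$a=\text{affine}+\sum_kc_k|\ell_k|,\qquad \ell_k(x)=e_k^\top x-s_k,\quad|e_k|=1,\quad|s_k|\le1,$$

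with polynomially bounded coefficients. We use this formula to extend $a$ to $\mathbb R^m$. Call a quantity *negligible* if it is $O(n^{-k})$ for every $k$, uniformly over the class.

Give the hyperplanes the metric $\mathrm{dist}(\ell,\ell')=\min_\pm(|e\mp e'|+|s\mp s'|)$. Fix maximal $\delta$-separated sets $\mathcal H(\delta)$. A ball of radius $\delta'\ge\delta$ contains $O((\delta'/\delta)^m)$ points of $\mathcal H(\delta)$.

Fix an integer $N\ge2$, and put $\varepsilon=1/N$ and $\delta_j=n^{-j\varepsilon}$. Let $G_j$ be the graph joining neurons at distance at most $\delta_j$. The *level* of a neuron is the least $j\in\{1,\dots,N-1\}$ for which its component in $G_j$ has at most two vertices. If there is no such $j$, its level is $N$. Let $a_j$ be the sum of the terms $c_k|\ell_k|$ of level $j$. For $j<N$, these terms form a union of components of $G_j$, each of size at most two.

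*Step 1: near orthogonality.* Let $\Phi$ be a radial Schwartz function whose Fourier transform equals $1$ on the unit ball. Put $\Phi_\delta=\delta^{-m}\Phi(\cdot/\delta)$ and $T_\delta f=f-f*\Phi_\delta$. The operator $T_\delta$ annihilates affine functions, and

$$T_\delta|\ell|=\delta\phi(\ell/\delta),\qquad \phi(t)=-2\int_{|t|}^\infty(v-|t|)\varphi(v)\,dv,$$

where $\varphi$ is the one-dimensional marginal of $\Phi$. The function $\phi$ is nonzero and Lipschitz, and $\phi,\phi'$ decrease rapidly. Its Fourier transform $-2(1-\hat\varphi(\omega))/\omega^2$ is integrable and vanishes on $[-1,1]$.

Let $\chi$ be smooth and supported in $\mathcal X$. We claim that

$$\int\chi\;T_\delta|\ell|\;T_\delta|\ell'|\ \text{ is negligible if }\ \mathrm{dist}(\ell,\ell')>\delta_j\ \text{ and }\ \delta\le\delta_{j+1}.\tag{9}$$

Choose signs with $e^\top e'\ge0$. If $|e-e'|\ge\delta_j/3$, then $|\omega e-\omega'e'|\ge n^\varepsilon/5$ whenever $|\omega|\ge1/\delta$. Fourier inversion and the decay of $\hat\chi$ then give (9). Otherwise $|\ell-\ell'|\ge\delta_j/3$ throughout $\mathcal X$, so at each point one of the two factors is negligible.

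*Step 2: one or two neurons cannot concentrate at fine scales.* Fix $0<R<R_1<R_2<R_3<1$, and write $B_R$ for the centred ball of radius $R$. Choose smooth cutoffs with $1_{B_R}\le\chi_1\le1_{B_{R_1}}$ and $1_{B_{R_2}}\le\chi_2\le1_{B_{R_3}}$.

Let $f=c|\ell|+c'|\ell'|$ correspond to a component of $G_j$ of size at most two. For a singleton take $\ell'=\ell$ and $c'=0$. We claim that

$$\int\chi_1(T_{\delta_{j+2}}f)^2\le Cn^{-\varepsilon}\int\chi_2(T_{\delta_{j+1}}f)^2+\text{negligible}.\tag{10}$$

Orient the hyperplanes so that $|e-e'|+|s-s'|\le\delta_j$. On a line parallel to $e+e'$ that meets $\mathcal X$, the functions $\ell$ and $\ell'$ have the same slope, which lies in $[1/2,1]$. They differ by a constant $u$ with $|u|\le\delta_j$.

Let $\varrho(v)=\langle\phi,\phi(\cdot-v)\rangle/\|\phi\|_2^2$. Then

$$\frac{\|c\phi+c'\phi(\cdot-v)\|_2^2}{\|\phi\|_2^2}=\frac{1+\varrho(v)}2(c+c')^2+\frac{1-\varrho(v)}2(c-c')^2.$$

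We have $|\varrho(v)|<1$ for $v\ne0$, and $\varrho(v)\to0$ at infinity. Also $1-\varrho(v)\asymp v^2$ near zero, since $\phi'\in L^2$. Hence $1+\varrho\asymp1$ and $1-\varrho(v)\asymp\min(1,v^2)$. The integral of $(T_\delta f)^2$ over the line is therefore comparable to

$$\delta\,\big\{\delta^2(c+c')^2+\min(\delta^2,u^2)(c-c')^2\big\}.$$

The expression in braces is nondecreasing in $\delta$. So the line integral at scale $\delta_{j+2}$ is at most $Cn^{-\varepsilon}$ times that at scale $\delta_{j+1}$.

If the zero of $\ell$ on the line is outside $B_{(R_1+R_2)/2}$, the line contributes negligibly to the left side of (10). Otherwise, the part of the line outside $B_{R_2}$ contributes negligibly to either line integral. Integrating over the lines proves (10).

*Step 3: approximation by a linear space.* For $j<N$, sum (10) over the components making up $a_j$. Applying (9) on both sides gives

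$$\int\chi_1(T_{\delta_{j+2}}a_j)^2\le Cn^{-\varepsilon}\int\chi_2(T_{\delta_{j+1}}a)^2+\text{negligible}\le Cn^{-\varepsilon}\Lambda_n\to0.$$

The last inequality is Young's inequality, since the values of $a$ outside $\mathcal X$ have a negligible effect on $B_{R_3}$.

For level $N$, the function $T_{\delta_{N+2}}a_N$ is negligible outside the slabs $|\ell_k|\le\delta_{N+1}$. Their total volume in $\mathcal X$ is $O(Kn^{-1-\varepsilon})\to0$. Thus, replacing every $a_j$ by $a_j*\Phi_{\delta_{j+2}}$ changes $\sigma(a)$ by $o(1)$ in $L^1(B_R)$.

A neuron of level $j$ has now become $c_kg_j(\ell_k)$, where $g_j$ is even and smooth, and $|g_j^{(i)}|\le C_i\delta_{j+2}^{1-i}$ for $i\ge1$. Round $\ell_k$ to $\tilde\ell_k\in\mathcal H(\delta_{j+3})$, with matching orientation. Taylor expansion about $\tilde\ell_k$ to order $i_*$ has remainder $O(n^{-\varepsilon i_*})$ on $\mathcal X$. For a large fixed $i_*$, the total remainder is $o(1)$, because the coefficients are polynomially bounded.

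Let $\mathcal V$ be spanned by the affine functions and the products $P\cdot g_j^{(i)}(\tilde\ell_k)$, where $j$ is the level of $k$, $P$ is a polynomial, and $i,\deg P<i_*$. We have shown that $\sigma(a)$ is within $\mu(\mathcal X\setminus B_R)+o(1)$ of $\sigma(\mathcal V)$ in $L^1(\mu)$.

As $\dim\mathcal V=O(K)$, the class $\sigma(\mathcal V)$ is a VC-subgraph class of index $O(K)$. At any fixed accuracy it therefore has an $L^1(\mu)$-net of size $e^{O(K)}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18).

*Step 4: counting the spaces.* The space $\mathcal V$ is determined by the set of pairs $(j,\tilde\ell_k)$. For $1\le i<N$, call three neurons an *$i$-triple* if their pairwise distances are at most $2\delta_i$. Take a maximal family of disjoint $i$-triples, select one neuron from each, and round it to $\mathcal H(\delta_i)$. This gives a set $\mathcal Z_i$ with

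$$|\mathcal Z_i|\le K/3.$$

By maximality, every member of an $i$-triple is within $5\delta_i$ of $\mathcal Z_i$. Put $\mathcal Z_0=\mathcal H(1)$.

An $(i+1)$-triple is also an $i$-triple, so $\mathcal Z_{i+1}$ lies within $6\delta_i$ of $\mathcal Z_i$. Given $\mathcal Z_i$, it is thus a subset of size at most $K/3$ of a set of $O(Kn^{m\varepsilon})$ candidates. This leaves at most $(Cn^{m\varepsilon})^{K/3}$ choices.

When $n^{mi\varepsilon}\le K$, the whole of $\mathcal H(\delta_i)$ has size $O(K)$, so there are only $e^{O(K)}$ choices for $\mathcal Z_i$. Multiplying over $i<N$, the number of sequences $(\mathcal Z_i)$ is at most

$$\exp\{\tfrac K3(m\log n-\log K)+O(K)\}.$$

A neuron of level $j\ge2$ lies in a component of $G_{j-1}$ with at least three vertices, and hence in a $(j-1)$-triple. So at every level $j\ge1$, the point $\tilde\ell_k$ is one of $O(Kn^{4m\varepsilon})$ points of $\mathcal H(\delta_{j+3})$ within $6\delta_{j-1}$ of $\mathcal Z_{j-1}$. Given the $\mathcal Z_i$, there are at most $(Cn^{4m\varepsilon})^K$ sets of pairs.

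The logarithm of the size of our net is therefore at most

$$\tfrac K3(m\log n-\log K)+4m\varepsilon K\log n+O(K)=\big(\tfrac{(m-1)\tau}3+4m\varepsilon\tau+o(1)\big)n.$$

Since $R$ can be arbitrarily close to $1$ and $\varepsilon$ arbitrarily small, (E2) follows. ∎

**Proof of Theorems 1 and 2 for $\mathcal N_n$** Proposition 6 and Lemma 3(a,b) give one side of each limit in Theorem 1. For the other side, recall that shallow ReLU networks are dense in $C(\mathcal X)$ (Leshno et al., 1993). Any fixed network belongs to $\mathcal N_n$ for large $n$. Approximating $\log(p/q)$ settles the case $\tau=0$, since Rademacher complexity is nonnegative.

Let $\tau>0$. Take $\Gamma(v)=v$ and the profile

$$\psi(\cdot,z)=(1-|z|)_+=(z+1)_+-2z_++(z-1)_+.$$

Its jump law is uniform on $[0,1]$, so (6) holds for large $t_0$ by the central limit theorem. Take $b$ and $U$ from Lemma 5. Let $b_0$ be a fixed network within $\varepsilon$ of $b$, and put $a=b_0+U$.

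Each unit uses three neurons, with parameters of size $O(n/\log n)$. Since $3I'/(m-1)<\tau$, whp the width is at most $K$. Also $\mathbb E\int_{\mathcal X}a^2=O(1)$. Hence $\sigma(a)\in\mathcal N_n$ whp. On the exceptional event we use a fixed member of the class.

Both $\sigma$ and $L(y,\sigma(\cdot))$ are $1$-Lipschitz. Letting $\varepsilon\downarrow0$ in (7) and (8), and $\kappa\downarrow\kappa(\rho)$ in (8), gives

$$\limsup\mathbb E\inf_{\mathcal N_n}J_n\le(J^*-\rho)_+,\qquad\liminf\mathbb E\,\mathrm{Rad}(\mathcal N_n\circ X)\ge\tfrac12-\kappa(\rho).$$

The infimum is nonnegative and at least $(J^*-\rho)_+-o_P(1)$, so it converges in probability. This proves Theorem 1.

Theorem 2 follows from Lemma 3(d) if $\tau=0$. If $\tau>0$, apply Lemma 3(c) with $\varepsilon=\min(\rho,J^*)/2$. ∎

## 4 | MIXTURES OF GAUSSIANS

A Gaussian component has $(m+1)(m+2)/2$ parameters, but only $m$ of them contribute to the leading entropy term. To show this we use the Remez inequality (Brudnyi and Ganzburg, 1973) in the following form. If $P$ is a parallelotope, $E\subset P$ has volume $|E|\ge\alpha|P|$, and $Q$ is a polynomial of degree at most two, then

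$$\sup_P|Q|\le C(m,\alpha)\sup_E|Q|.$$

**Lemma 7** *For large $n$ there is a family of $O(n^m\log^mn)$ parallelotopes such that each convex $S\subset\mathcal X$ lies in a member $P$ with $|P|\le C\max(|S|,1/n)$.*

**Proof** By enlarging $S$, we may assume that $|S|\ge1/n$. By John's theorem, $S$ lies in an ellipsoid $E$ with $|E|\le m^m|S|$, which is contained in a ball of radius depending only on $m$. Completing squares gives

$$E=\Big\{x:\sum_{i=1}^m\alpha_i^{-2}\big(x_i-\ell_i(x_1,\dots,x_{i-1})\big)^2\le1\Big\},$$

with affine $\ell_i$. Here $\alpha_i\le C$ and $\prod_i\alpha_i\asymp|S|$. Round each $\alpha_i$ up to a power of two, $\bar\alpha_i$. There are $O(\log^mn)$ possible outcomes.

Let $E_i$ be the projection of $E$ on the first $i$ coordinates. Suppose that a parallelotope $P_{i-1}\supset E_{i-1}$ has been chosen with $|P_{i-1}|\le C|E_{i-1}|$; for $i=1$ there is nothing to choose. The function $\ell_i$ is bounded by a constant on $E_{i-1}$, and hence on $P_{i-1}$ by the Remez inequality.

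The affine functions in question form a space of dimension $i\le m$. So $\ell_i$ is within $\bar\alpha_i$ on $P_{i-1}$ of one of $(C/\bar\alpha_i)^m$ fixed functions $\tilde\ell_i$. Put

$$P_i=\{(x',x_i):x'\in P_{i-1},\ |x_i-\tilde\ell_i(x')|\le2\bar\alpha_i\}.$$

Then $P_i\supset E_i$ and $|P_i|\le C|E_i|$. Given the $\bar\alpha_i$, there are at most $\prod_i(C/\bar\alpha_i)^m=O(n^m)$ choices of $P_m$. ∎

**Proposition 8** *The classes $\mathcal G_n$ satisfy (E1), and (E2) with $\rho=(m-1)\tau$.*

**Proof** Fix $\gamma>0$. A component has the form $e^Q$, with $Q$ a concave quadratic and $\int_{\mathcal X}e^Q\le\Lambda_n$. Choose $P$ from Lemma 7 for the convex set $S=\{x\in\mathcal X:Q(x)\ge-2\log n\}$.

If $|S|\le1/n$, use the bracket with lower function $0$ and upper function equal to $+\infty$ on $P$ and $n^{-2}$ elsewhere.

If $|S|>1/n$, Markov's inequality gives $-2\log n\le Q\le\log(2n\Lambda_n)$ on at least half of $S$. By the Remez inequality, $\sup_P|Q|\le C\log n$. Hence $Q$ is within $\gamma$ on $P$ of one of $(\log n)^{O(1)}$ fixed quadratics $\tilde Q$. Use the bracket

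$$\big[\,e^{\tilde Q-\gamma}1_P,\ e^{\tilde Q+\gamma}1_P+n^{-2}\,\big].$$

Altogether there are $n^{m+o(1)}$ component brackets. Adding at most $K$ of them gives a bracket $[g_-,g_+]$ for $g$. Outside a set of volume $O(K/n)=o(1)$, it satisfies $g_+\le e^{2\gamma}g_-+K/n^2$. The corresponding bracket for $g/(g+q)$ has $L^1(\mu)$-width at most $\gamma+o(1)$.

The order of the components is irrelevant. The number of brackets is therefore at most

$$\big(n^{m+o(1)}/K\big)^K=\exp\{((m-1)\tau+o(1))n\},$$

which proves both conditions. ∎

**Proof of Theorems 1 and 2 for $\mathcal G_n$** Proposition 8 replaces Proposition 6. Finite positive combinations of Gaussians approximate every positive continuous function on $\mathcal X$ uniformly, as one sees from Riemann sums of Gaussian convolutions. This settles $\tau=0$. For $\tau>0$ it remains to realise the logit $a^\circ$ of Lemma 5, up to a small error, within $\mathcal G_n$.

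Take $\Gamma(v)=\log(1+v)$. For $R\le1$ and $\beta\ge1$, use the profile

$$\psi(v,z)=\exp\{\beta(1-v^2/R^2-z^2)\}\,1\{v^2/R^2+z^2\le1\}.$$

Its jump law is that of $e^{\beta(1-|Z|^2)}$, with $Z$ uniform on the unit ball of $\mathbb R^m$. This law does not depend on $R$, while $w_\psi$ is a constant multiple of $R^{m-1}$.

Choose $t_0$ with $e^{-t_0}\le\varepsilon/2$. Conditionally on $k\ge1$ jumps, $\log(1+W_{t_0})$ is within $\log(k+1)$ of $\beta\max_{l\le k}(1-|Z_l|^2)$, and this maximum has an atomless law. Thus (6) holds for large $\beta$. We also require $\beta\ge t_0/\varepsilon$. Lemma 5 now fixes $t$ and $b$, independently of $R$.

Extend $\omega=qe^b$ to a uniformly continuous function on $\mathbb R^m$ that is bounded above and away from zero. Choose a fixed Gaussian mixture $g_0$ with $|g_0/\omega-1|\le\varepsilon\le1/2$ on $\mathcal X$. Each unit $u_j$ is the restriction of a Gaussian function $G_j$ to an ellipsoid $E_j$, with centre $x_j$ say. Set

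$$g=g_0+\sum_j\omega(x_j)G_j.$$

An ellipsoid of thickness $\theta$ has volume proportional to $R^{m-1}\theta$. By Proposition 4(a), $\mathbb E\sum_j|E_j|\le C_mt_0$ for large $n$, where $C_m$ depends only on $m$. Moreover,

$$\int(G_j-u_j)\le C_m|E_j|/\beta,\qquad\int G_j\le C_me^\beta|E_j|.$$

On $\mathcal X$, both $g/\omega$ and $1+U$ are at least $1/2$. Hence

$$|\log(g/q)-a^\circ|\le2\varepsilon+2\sum_j|\omega(x_j)/\omega-1|\,G_j+2\sum_j(G_j-u_j).$$

The last sum has expected integral at most $C_m^2\varepsilon$. For large $n$, all axes of the $E_j$ are at most $R$. By uniform continuity of $\omega$, the expected integral of the first sum is therefore at most $\varepsilon$ once $R$ is small. We conclude that

$$\limsup\mathbb E\int|\log(g/q)-a^\circ|\,d\mu\le C\varepsilon,$$

where $C$ depends only on $m$ and $\sup r$.

Since $I'/(m-1)<\tau$ and $\mathbb E\int_{\mathcal X}g=O(1)$, whp $g/(g+q)\in\mathcal G_n$. The units are independent of $X$, so the last display also bounds the expected average error at the sample points. The proof now finishes exactly as in Section 3. ∎

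## 5 | DISCUSSION

For the two classes studied here, the boundary of consistency lies at $K\asymp n/\log n$, and beyond it the training risk falls at an explicit linear rate until it reaches zero. The mixture result allows arbitrarily degenerate covariances. The Rademacher complexity of the discriminator class vanishes exactly when the minimisers are consistent, so a criterion based on it loses nothing in these models. The complexity must here be taken after the sigmoid, whereas Christensen (n.d.) bounds that of the logits.

Three questions remain. First, we do not know whether the constants survive removal of the caps. For networks, the bound on $\int a^2$ is what makes isolated pairs of neurons ineffective at fine scales. Second, our construction is a coupling, and it gives no efficient algorithm for attaining the minimal risk. Third, we have not treated deeper networks, or discriminators in which the reference density is also a fitted mixture.
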